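# Graph-Structured Crawling: The Price of Not Knowing the Process

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A crawler follows $n$ objects with correlated updates and is paid for finding updates while they are fresh. Bateni, Chen, Esfandiari and Tavakkol showed that the average reward can be $o(1)$ for polynomially many steps, although reward $1$ is attainable in the limit. Their process is specified by random tables of superpolynomial size. We show that the impossibility persists, in an optimal form, for stationary processes specified by only $s$ bits. Every crawler is held to $O(1/n)$, the order of blind guessing, for $2^s$ steps. Yet a crawler that is given the bits earns $1-O(\log n/\sqrt n)$, and $2^s\,\mathrm{poly}(n)$ steps suffice to find them. We then determine the whole trade-off. If knowing the process is worth $1-\delta$, the best reward that can be guaranteed without knowing it is $1/n+1/(1+\delta n)^2$, up to logarithmic factors, at every horizon between a fixed polynomial and $2^s$. The matching crawler works for arbitrary counting processes.

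## 1 INTRODUCTION

A crawler that maintains copies of web pages, or the opening hours shown on a map, can inspect one object at a time. When updates are correlated, what it sees at one object can tell it where to look next. The correlations are rarely known in advance, so they must be learned from the queries that also earn the reward.

Bateni et al. [2] formalized this problem and proved that such learning can fail [2, Theorem 4.1]. For every algorithm, they give a process on $n$ objects on which the average reward is $o(1)$ at all polynomial horizons, while the limiting reward can be $1$. With a parameter $k$ between $\omega(\log n)$ and $o(\sqrt n)$, their argument bounds the reward by $O(k/n)$ for $2^{o(\sqrt n)}$ steps.

The difficulty in that theorem comes from the size of the process, whose tables are too long to be read in polynomial time. A long random periodic sequence is hard for the same reason. Graphical models of practical interest have short descriptions, and the theorem does not say whether a short description makes crawling learnable. Nor does it say how much reward can be recovered when learning fails. We answer both questions. Our contributions are the following.

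- We construct $2^s$ stationary processes, each with one update per step, that hold every crawler to reward $O(1/n)$ for $2^s$ steps. Knowing the $s$-bit index gives reward $1-O(\log n/\sqrt n)$. The reward bound is optimal up to a constant, and the learning time is $2^s$ up to a polynomial factor (Theorem 4.1).
- We give a crawler for any family of $2^s$ counting processes. If each member admits reward $1-\delta$, this crawler earns $\Omega\big((1+\delta n)^{-2}\log^{-5}n\big)$ on all of them at any given horizon $T\ge n(n+s)$ (Theorem 5.1).
- We show that the two results match up to logarithmic factors for every $\delta\le1/2$ (Theorem 6.1). For $\delta=n^{-\alpha}$, the optimal reward is $n^{-1+o(1)}$ when $\alpha\le 1/2$, and $n^{2\alpha-2+o(1)}$ when $1/2\le\alpha\le1$.
- For processes with one update per step, we locate the onset of impossibility without logarithmic loss. The attainable reward tends to $1$ if $\delta n\to0$, and can be forced to $0$ if $\delta n\to\infty$ (Theorem 6.2).

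As in the proof in [2], time means the number of queries. Our impossibility result allows unlimited computation. Our general crawlers use posterior probabilities and are not claimed to be computationally efficient.

Section 2 reviews earlier work, and Section 3 fixes the model. Section 4 proves the impossibility result, and Section 5 presents the matching crawler. Section 6 combines them, and Section 7 concludes.

## 2 RELATED WORK

Cho and Garcia-Molina [5] and Azar et al. [1] designed refresh policies for pages that change independently at known rates. Upadhyay et al. [14] and Kolobov et al. [9] studied how to learn such policies online. The work closest to ours is [2], whose model we use. That paper also proves a #P-hardness result for a latent Bernoulli model, which we do not revisit.

Krishnamurthy et al. [10], Chen et al. [4] and Shi et al. [13] used combination locks to prove exponential lower bounds for partially observable reinforcement learning. In those locks, the actions steer a hidden state. A crawler cannot influence the updates, and an update that it misses remains detectable later. Our construction has to overcome both differences.

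Filmus et al. [7] proved the optimal mistake bound $\Theta(k(\log_kN+r))$ for bandit prediction against an adaptive adversary, with $k$ labels and $N$ experts, the best of which is contradicted $r$ times. The positive half of Theorem 6.2 is a crawling analogue of that bound. Mistake bounds of this kind give nothing once $\delta\gg1/n$, which is where our quadratic law appears.

Several of our tools are borrowed. Hiding a key as a parity of random bits at secret positions follows Maurer [11]. Amplifying a device that reveals only one of two bits follows Crépeau and Kilian [6]. We also use the limited independence of random polynomials [8], identical-until-bad arguments [3], the charging of errors to information gained [12], and the covering argument behind Riesz's rising sun lemma.

## 3 CRAWLING AN UNKNOWN PROCESS

In this section, we recall the model of [2] and define the quantity that we determine. Logarithms and entropies are in base $2$.

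**Updates.** Each of $n$ objects $v$ has a counting process $N_v(t)$ whose jumps are its updates. A *process* is a joint law of these counting processes. It is *single-update* if updates occur only at integer times and exactly one object $X_t$ is updated at each time $t\geq1$.

**Observation and reward.** At each time $t=1,2,\dots$, the crawler queries an object $v_t$. It sees only the bit $o_t$, which says whether $v_t$ has changed since its previous query, or since time $0$ if there was none. An object with no such change is *clean*. If $o_t=1$ and the first such change occurred at time $\tau$, the reward is $r_t=e^{-(t-\tau)}$. A clean object pays $0$, as it does in the proof of [2, Theorem 4.1]. We write $\mathsf{AR}_T=\frac1T\sum_{t\le T}r_t$ and $\mathsf{AR}_\infty=\liminf_T\mathsf{AR}_T$.

**Value.** A process is *$\delta$-crawlable* at horizon $T$ if some crawler, which may depend on the law of the process, has $\mathbb E[\mathsf{AR}_T]\ge1-\delta$. Define
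$$\mathrm{Val}(n,s,T,\delta)=\inf_{\mathcal P}\ \max_{\text{crawler}}\ \min_{P\in\mathcal P}\ \mathbb E_P[\mathsf{AR}_T],$$
where $\mathcal P$ ranges over nonempty families of at most $2^s$ such processes. The crawler may be randomized. It knows $\mathcal P$ but not $P$.

## 4 A SUCCINCT IMPOSSIBILITY RESULT

In this section, we show that a short description does not make a process learnable. The updates follow a trail that depends on a frequently renewed key. Each key is announced along the trail of the preceding key, and the first key is protected by a lock with combination $\theta$.

**Theorem 4.1.** *For every integer $a\ge1$ there is a constant $C$ with the following property. Let $n$ be sufficiently large, and let $s,d$ be integers with $2\log n\le s\le n^a$ and $2\le d\le\sqrt n/3$. There are stationary single-update processes $P_\theta$, $\theta\in\{0,1\}^s$, efficiently samplable given $\theta$, such that:*

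*(a) For every crawler there is a $\theta$ for which $\mathbb E[\mathsf{AR}_T]\le C/d^2$ for all $T\le2^s$.*

*(b) A crawler that is given $\theta$ attains $\mathbb E[\mathsf{AR}_T]\ge1-Cd\log d/n$ for all $T\ge n^{2a+4}$.*

*(c) A single crawler, not given $\theta$, attains the same bound for every $\theta$ and all $T\ge2^sn^{2a+4}$.*

The choice $d=\lfloor\sqrt n/3\rfloor$ gives reward $O(1/n)$ in (a), against $1-O(\log n/\sqrt n)$ in (b) and (c).

*Proof.* Implied constants depend only on $a$. Set
$$\ell=\lfloor\log n\rfloor,\quad q=2^\ell,\quad b=\lfloor\ell/4\rfloor,\quad h=\lfloor q/(4d^2)\rfloor\ge1,$$
$$k_0=6a+9,\quad k_1=\lceil2\log d\rceil+1,\quad \kappa=5(k_0+k_1).$$
Identify $q$ of the objects with the field $\mathbb F_q=\{\alpha_1,\dots,\alpha_q\}$. The other objects never change.

**Step 1: The process.** A *triple* with *site* $z$ and bit $\beta$ consists of three consecutive updates:
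$$(z+1,\ z,\ z)\ \text{ if }\beta=0,\qquad (z,\ z+1,\ z)\ \text{ if }\beta=1.$$

A *key* consists of $\kappa$ digits in $\mathbb Z_{2^b}$, or equivalently $\kappa b$ bits. Five digits contain at least $\ell$ bits, so truncation turns a key into $k_0+k_1$ field elements. We use them as the coefficients of polynomials $f_0$ and $f_1$, of degrees less than $k_0$ and $k_1$. For a uniform key, these polynomials are independent, and the values of $f_e$ are uniform and $k_e$-wise independent.

A *phase* has a key and consists of two segments.

- The *relay* announces the next key. For each of its $\kappa$ digits, draw $k_0+1$ independent uniform *shares* in $\mathbb Z_{2^b}$, and let the digit be their sum. A share $y$ is written as $2^b$ triples numbered from $0$, of which only triple $y$ has bit $1$. The relay thus has $D_0=(k_0+1)\kappa2^b=O(n^{1/4}\log n)$ triples. The $i$-th of them has site $f_0(\alpha_i)$.
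- The *payload* updates the sites $f_1(\alpha_1),\dots,f_1(\alpha_d)$ in order, each $h$ times in a row.

A phase has length between $n/(16d)$ and $n$.

Put $z_0=0$ and fix $z_1\in\mathbb F_q\setminus\{0,1\}$. A *cell* has seven steps and uses independent fair bits $c,\beta_0,\beta_1$. It updates object $0$ once, then plays the triple $(z_c,\beta_c)$, and then the triple $(z_{1-c},\beta_{1-c})$. A *unit* has $s$ rows of $2s$ cells each. Its value is the parity of the bits obtained by taking $\beta_{\theta_i}$ from every cell of row $i$, for $i=1,\dots,s$. A *lock* consists of $\kappa b$ units, whose values form a key. A *pause* consists of $2n$ updates of object $0$ followed by one update of object $1$.

An *epoch* consists of a lock, a pause and $nL_0$ phases, where $L_0=14s^2\kappa b+2n+1$ is the combined length of the lock and the pause. The first phase uses the key of the lock. There are at most $n^{2a+2}$ phases, and the epoch length $L$ satisfies $n^2\le L\le n^{2a+3}$ and $L_0/L\le1/n$.

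The process $P_\theta$ concatenates independent epochs and places time $1$ at a uniformly random position in the first. It is therefore stationary.

**Step 2: Proof of (b).** The crawler queries object $0$ until it sees at least $2n$ consecutive ones followed by a zero. This happens only at the end of a pause, because payloads are shorter than $n$ and every triple contains two distinct objects. The crawler then waits for the next epoch. At most $3L$ steps have passed.

In a cell of row $i$, it queries $z_{\theta_i}+1$ seven times. The first query cleans that object. Exactly one later query returns $1$, at step 2 or 5 if $\beta_{\theta_i}=0$, and at step 3 or 6 otherwise. The crawler thus learns the first key. During the pause it queries every object, ending with $0$ and then $1$. All objects are now clean.

In a relay triple with site $z$, it first queries $z+1$, which reveals the bit. It continues with $z,z$ if the bit is $0$, and with $z+1,z$ otherwise. It loses nothing in the first case and at most $2$ in the second, and it leaves all objects clean. It follows the payload without loss and enters the next phase knowing its key.

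The loss per phase is at most $2(k_0+1)\kappa=O(\log d)$. Counting also the locks, the pauses and a final incomplete epoch, the total loss is at most $4L+O(Td\log d/n)$. This proves (b).

**Step 3: Proof of (c).** The crawler runs Step 2 with a candidate $\theta'$, acting arbitrarily if decoding fails. If its third query in the first relay triple of an epoch returns $0$, it moves to the next candidate for the following epoch. The correct candidate is never rejected.

If $\theta'\ne\theta$, each decoded key bit and its true value are parities of different nonempty sets of independent fair bits. Different units are independent, so the decoded key is uniform and independent of the true key. The pause still leaves all objects clean. The tested query therefore returns $1$ with probability at most $2/q\le1/2$. Wrong candidates consume at most $2^{s+1}L$ steps in expectation, which proves (c).

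**Step 4: Simulating an arbitrary crawler.** Fix a crawler and run it for $2^s$ steps. If time $u$ lies in a lock or a pause, let $\Gamma_u=1$. Otherwise, let $z$ be the site in use at time $u$, and put
$$\Gamma_u=\max_{0\le j\le 2^s-u}e^{-j}\,\mathbb 1\{v_{u+j}\in\{z,z+1\}\}.$$
Each update is paid for at most once, so $\sum_{t\le T}r_t\le\sum_{u\le T}\Gamma_u$. It suffices to find a $\theta$ with $\mathbb E\Gamma_u=O(1/d^2)$ for every $u\le2^s$.

Consider a simulator that knows the starting position, the crawler's coins, all keys and all order bits $c$. It computes the counts $N_{v_t}(t)$, which determine the observations. The two versions of a triple have the same counts from their second step onward. Hence the simulator needs the bit of a triple only if the crawler queries $z$ or $z+1$ at its *first* step. Only then does it *read* the corresponding lock bit or relay share. The one exception is a triple cut by the start of the process, whose bit or share it reads at once. The simulator can compute every $\Gamma_u$.

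We use the following fact twice. Suppose an algorithm adaptively reads independent uniform elements of a finite abelian group and outputs $\Gamma\in[0,1]$. In the real experiment, it is also given the sums of certain disjoint nonempty sets of these elements. In the ideal experiment, it is given independent uniform values instead. Then
$$\mathbb E_{\rm real}\Gamma\le\mathbb E_{\rm ideal}\Gamma+\Pr\nolimits_{\rm ideal}[\text{one of the sets is read completely}].\tag{1}$$
Indeed, a transcript that leaves an element of every set unread has the same probability in both experiments.

**Step 5: The lock stays closed.** In Experiment 1, the first key of each epoch is drawn uniformly and independently of the lock. This experiment does not depend on $\theta$.

To make the simulator read both bits of a cell, the crawler must query $z_c$ or $z_c+1$ at the second step of the cell. It has then seen nothing that depends on $c$, and the two pairs of objects are disjoint. It therefore succeeds with conditional probability at most $1/2$. Allowing for one cell cut by the start, both bits are read in every cell of a given row with probability at most $2^{1-2s}$.

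Say that a unit is *opened for $\theta$* if all the bits that define its value under $\theta$ are read. If it is opened for two strings, then both bits are read throughout a row in which they differ. The expected number of strings for which it is opened is thus at most $1+2^s\cdot s2^{1-2s}\le2$.

At most $\kappa b(2^s/L+2)$ units meet the first $2^s$ steps. Averaging over $\theta$, we find a string for which some unit is opened with probability at most
$$2\kappa b\,(1/L+2^{1-s})\le6\kappa b/n^2\le1/n.$$
Fix this $\theta$. By (1), for every $u$,
$$\mathbb E_{P_\theta}\Gamma_u\le\mathbb E_1\Gamma_u+1/n.\tag{2}$$

**Step 6: A search bound.** Let $Z_1,\dots,Z_D\in\mathbb F_q$ be uniform and $k$-wise independent, with fixed release times $\tau_i$. A deterministic searcher makes queries at $M$ consecutive times. A query $v$ at time $t$ *touches* $i$ if $t\ge\tau_i$ and $v\in\{Z_i,Z_i+1\}$. The searcher is told $(i,Z_i)$ for each touched index, and nothing else. With $\mu=2DM/q$, we claim that for every $i$ and every positive integer $w$,
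$$\Pr[\text{at least $k$ indices are touched}]\le\mu^k/k!,\tag{3}$$
$$\Pr[\text{$i$ is touched before time }\tau_i+w]\le2we^\mu/q+\mu^k/k!.\tag{4}$$

Order the touched indices by their first touch, breaking ties by index. Describe the first $j\le k$ of them by their set, their first-touch times, and the offsets $Z_i-v\in\{0,1\}$. There are at most $(2DM)^j/j!$ descriptions. By induction on time, a description determines all queries up to its last time. It therefore prescribes the values of $j$ of the variables, and occurs with probability at most $q^{-j}$.

Taking $j=k$ gives (3). For (4), at most $2w(2DM)^j/j!$ descriptions consist of $j$ other indices followed by a touch of $i$ in the given window. Summing their probabilities over $j<k$ gives at most $2we^\mu/q$. The case in which $i$ is not among the first $k$ indices is covered by (3).

**Step 7: The trail stays hidden.** Condition on the starting position, and suppose that $u$ lies in a phase. Experiment 2 modifies Experiment 1 by making all keys of the epoch containing $u$ uniform and independent of each other and of the shares.

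Take a relay or payload of this epoch, and fix all randomness except its polynomial. The crawler's earlier observations are then fixed. Release each site at its first step. During the segment and the next $J=\lceil\ln n\rceil$ steps, the crawler can be simulated by a searcher, because an untouched site contributes nothing to a queried count. The parameters are as follows.

- For a relay, $k=k_0$ and $\mu\le2D_0(3D_0+J)/q\le n^{-1/3}$.
- For a payload, $k=k_1$ and $\mu\le2d(dh+J)/q\le1$.

In both cases $\mu^k/k!\le1/d^2$. Each site is in use for at most $h+3$ steps, so (4) gives
$$\mathbb E_2\Gamma_u\le e^{-J}+\sum_{j=0}^Je^{-j}\Big(\frac{2e(h+3+j)}q+\frac1{d^2}\Big)=O(1/d^2).$$

If the simulator reads all $k_0+1$ shares of a digit, the crawler has touched at least $k_0$ indices of that relay. By (3), this happens somewhere in the epoch with probability at most $n^{2a+2}n^{-k_0/3}=1/n$. Applying (1) to the shares gives $\mathbb E_1\Gamma_u\le\mathbb E_2\Gamma_u+1/n$ under our conditioning.

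Finally, $u$ lies in a lock or a pause with probability at most $1/n$. Averaging over the starting position and using (2), we get $\mathbb E_{P_\theta}\Gamma_u\le O(1/d^2)+3/n=O(1/d^2)$. This proves (a). □

The limiting reward can also be made exactly $1$, as it is in [2].

**Corollary 4.2.** *Fix an integer $a\geq1$ and let $n$ be large. There is a family of $2^{n^a}$ single-update processes such that every crawler has $\mathbb E[\mathsf{AR}_T]=O(1/n)$ for all $T\le2^{n^a}$ on some member, while one crawler has $\mathsf{AR}_\infty=1$ on all members. Each member is $O(\log n/\sqrt n)$-crawlable at every horizon $n^{2a+4}\le T\le2^{n^a}$.*

*Proof.* Take $s=n^a$ and $d=\lfloor\sqrt n/3\rfloor$, and repeat the first $2^s$ updates of $P_\theta$ forever. Nothing changes up to time $2^s$. A crawler that stays on each object in turn for $2^s+1$ steps learns the repeated sequence. It then follows that sequence, and after one more period it earns $1$ at every step. □

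## 5 TRACKING-BASED CRAWLER

In this section, we show that no family of processes is much harder than those of Theorem 4.1. We allow arbitrary dependence, any number of simultaneous updates, and updates at noninteger times.

Our crawler has two parts. A *monitor* makes random tests and predicts when objects are worth watching. *Trackers* follow individual objects, and pay for their queries with credit earned from the updates they find.

**Theorem 5.1.** *There is an absolute constant $c>0$ such that, for $n\ge2$, $0\le\delta\le1/2$ and $T\ge n(n+s)$,*
$$\mathrm{Val}(n,s,T,\delta)\ge c\Big(\frac1n+\frac1{(1+\delta n)^2\log^5n}\Big).$$

*Proof.* There are finitely many deterministic crawlers at horizon $T$. By the minimax theorem, it suffices to attain the bound on average under an arbitrary known prior on the family. Let $\theta$ be the random index of the process. For each $\theta$, fix a deterministic *informed* crawler with expected average reward at least $1-\delta$.

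Distinct positive observations of the informed crawler certify distinct pairs $(v,t)$ such that $v$ changes in $(t-1,t]$. Staying forever on one uniformly random object therefore earns at least $(1-\delta)/(en)$ per step. This gives the first term.

For the second term we may assume $\delta\ge1/n$. Put
$$\lambda=\delta n,\quad K=\lceil\log n\rceil,\quad\Lambda=K\lceil800\lambda K^2\rceil,\quad\Lambda'=\lceil2700\lambda K^2\rceil\Lambda.$$
If $1/(1400\delta K\Lambda)<2$, then $\lambda^2K^4=\Omega(n)$ and the first term suffices. Otherwise, let $G\ge2$ be the largest power of two not exceeding $1/(1400\delta K\Lambda)$. In this case $\delta\le1/100$ and $K\ge2$. The *scales* are $m=1,2,4,\dots,G/2$, and there are at most $K$ of them. Let $N=\lfloor T/4\rfloor\ge T/5$.

**Step 1: The informed crawler's record has low entropy.** Call its visit at time $t$ *perfect* if it finds a change and the first unseen change lies in $(t-1,t]$. Any other visit earns at most $1/e$, so the expected number of imperfect visits is at most $2\delta T$.

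Let $Y$ consist of $\theta$ and, for each step, one of three symbols: perfect, imperfect with observation $1$, or observation $0$. Then $Y$ determines all the informed crawler's queries. Write $h_2$ for binary entropy. Using concavity, $h_2(x)\le x\log(e/x)$ and $s\le\delta T$, we obtain
$$H(Y)\le s+T\big(h_2(2\delta)+2\delta\big)\le4\delta KT\le\eta:=20\delta KN.$$

A *run* of $v$ is a maximal sequence of successive visits to $v$ that are all perfect. Its *span* is the interval from its first visit to its last. The number $W$ of runs is at most $n$ plus the number of imperfect visits, so
$$\mathbb EW\le3\delta T\le15\delta N.\tag{5}$$

**Step 2: The monitor.** For $i\le N$, *frame* $i$ consists of steps $4i-3,\dots,4i$. The frame is *marked* with the object $y_i$ if the informed crawler makes a perfect visit to $y_i$ at time $4i$.

Our crawler uses the last two steps of each frame for a *shot*, in which it queries one object twice. The shot is a *hit* if the second observation is $1$. A hit earns at least $1/e$. In a marked frame, a shot at $y_i$ is always a hit.

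The first two steps of each frame are used to open and to close *tests*. A test queries an object at two times and reports whether it changed in between. This result is the OR of the observations of that object after the opening query, up to and including the closing query. Other queries therefore do not affect it.

At scale $m$, divide the frames into *blocks* of $\Lambda m$ frames. This scale owns the frames $i\equiv\log m\pmod K$. Call block $j$ *interior* if blocks $j-1$ and $j+1$ exist and are complete. For an interior block $j$, open a test on an independent uniform object in each owned frame of block $j-1$, and close it $2\Lambda m$ frames later. This gives $\Lambda m/K$ tests *for block $j$*. Since $K$ divides $\Lambda$, no two tests need the same step. Unused steps are filled arbitrarily.

Let $A_j$ be the set of objects that mark a frame of block $j$. Let $C_j$ be the set of objects that have a run with visits both before and after blocks $j-1,j,j+1$, but none inside them. Both sets are determined by $Y$. A test for block $j$ is certainly positive on $A_j$ and certainly negative on $C_j$.

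**Step 3: Predicting a list for each block.** Fix a scale $m$. Let $I_j$ be the mutual information between $Y$ and the tests for block $j$ (objects and results), given the tests of this scale for earlier blocks. Set $I_j=0$ for blocks that are not interior. The chain rule gives $\sum_jI_j\le\eta$.

Consider one test for an interior block $j$. Let $\Pi^*$ be the set of objects on which it would be positive with probability greater than $1/2$, given all earlier tests of this scale. For an object in $A_j\setminus\Pi^*$ or in $C_j\cap\Pi^*$, the value of $Y$ forces a result that had conditional probability at most $1/2$. This contributes at least one bit of relative entropy.

The tested object is uniform and independent, so the test carries at least $\frac1n\mathbb E\big[|A_j\setminus\Pi^*|+|C_j\cap\Pi^*|\big]$ bits of conditional information about $Y$. We can therefore fix one of the $\Lambda m/K$ tests for which
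$$\mathbb E\big[|A_j\setminus\Pi^*|+|C_j\cap\Pi^*|\big]\le\frac{nKI_j}{\Lambda m}.\tag{6}$$

The set $\Pi^*$ is not yet known when block $j$ starts. However, the record $F$ of the tests for blocks up to $j-2$ is known. The monitor draws the *list* $\Pi_j$ from the conditional law of $\Pi^*$ given $F$, using fresh randomness. Blocks that are not interior get the empty list.

For distributions $P,Q$ on a finite set, we have $Q\le2P+2(\sqrt P-\sqrt Q)^2$ pointwise, and $\sum(\sqrt P-\sqrt Q)^2\le\mathrm{KL}(P\|Q)$. Apply this to the laws of $(F,Y,\Pi^*)$ and $(F,Y,\Pi_j)$, whose divergence is $I(Y;\Pi^*\mid F)\le I_{j-1}+I_j$. For every function $f$ with values in $[0,1]$, we get
$$\mathbb Ef(Y,\Pi_j)\le2\,\mathbb Ef(Y,\Pi^*)+2(I_{j-1}+I_j).\tag{7}$$

We need two consequences. The first bounds what the lists miss. Let
$$M_m=\sum_j\min\{\Lambda m,\ 2m|A_j\setminus\Pi_j|\}.$$
Use (6) and (7) with $f(Y,\Pi)=\min\{1,2|A_j\setminus\Pi|/\Lambda\}$. At most three blocks are not interior, and $\eta\ge1$. Hence $\mathbb EM_m\le(4nK/\Lambda+7\Lambda m)\eta$, and
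$$\sum_m\mathbb EM_m\le\big(80\lambda K^3/\Lambda+140\delta K\Lambda G\big)N\le0.2N.\tag{8}$$

The second bounds what the lists cost. Let $Q_m$ count the pairs $(v,j)$ such that $v\in\Pi_j$ and block $j$ meets the span of a run of $v$. For such a pair, either $v\in C_j$, or $v$ has a perfect visit in one of the blocks $j-1,j,j+1$. At most $3T$ pairs are of the second kind. For the first kind, use (6) and (7) with $f(Y,\Pi)=|C_j\cap\Pi|/n$. This gives $\mathbb EQ_m\le6n\eta+3T\le135\lambda KN$, and hence
$$\frac{\Lambda}{\Lambda'}\sum_m\mathbb EQ_m\le0.05N.\tag{9}$$

**Step 4: The trackers.** A tracker has an object $v$, a scale $m$, and two counters $x,x'$. Initially there are no trackers. Algorithm 1 chooses the shots.

**Algorithm 1** The shot in frame $i$

1. For each tracker $(v,m,x,x')$:
   - If $v$ is on the current list of scale $m$, declare $i$ a *scan frame* of this tracker with probability $1/(4m)$.
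   - The tracker *requests* the frame if $x>0$, or if $i$ is a scan frame and $x'>0$.
   - Set $x\leftarrow\max\{x-1,0\}$. In a scan frame, also set $x'\leftarrow\max\{x'-1,0\}$.
2. If there is a request, shoot at the object of the oldest requesting tracker. On a hit, add $\Lambda$ to its counter $x$ and $\Lambda'$ to its counter $x'$.
3. Otherwise, shoot at a uniformly random object $v$. On a hit, create a tracker $(v,m,\Lambda,\Lambda')$ with a uniformly random scale $m$.

Let $R$ be the total number of hits and $B$ the set of requested frames. Every request spends credit, so
$$|B|\le(\Lambda+\Lambda')R.\tag{10}$$

Condition on $\theta$, the updates and the lists. These are independent of the coins of Algorithm 1. For a fixed set $S$ of frames and a marked frame $u\notin S$, consider a tracker born at $u$ on $y_u$, with a fresh scale and fresh coins, whose requests are refused exactly in $S$. Let $\Phi_u(S)$ be its expected number of hits, including the hit at birth. Put $\Phi_u(S)=0$ for all other $u$. Shrinking $S$ cannot decrease $\Phi_u(S)$, because with the same coins an induction shows that both counters stay at least as large.

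Let $B_u\subseteq B$ be the set of frames requested by trackers born before $u$. Older trackers have priority, so $B_u$ does not depend on the random object of frame $u$ or on the coins of a tracker born there. If $u\notin B_u$ is marked, a tracker on $y_u$ is born at $u$ with probability $1/n$. Consequently,
$$\mathbb ER\ge\frac1n\sum_u\mathbb E\,\Phi_u(B_u)\ge\frac1n\,\mathbb E\sum_u\Phi_u(B).\tag{11}$$

**Step 5: Many births are profitable.** Keep the same conditioning and fix $S$. Let $U$ be the set of marked frames outside $S$. We claim that
$$\sum_u\Phi_u(S)\ge\frac GK\Big(\frac{|U|-\sum_mM_m}2-\frac\Lambda{\Lambda'}\sum_mQ_m-4KGW\Big).\tag{12}$$

For $u\in U$, let $u=u_1<u_2<\cdots$ be the frames of $U$, from $u$ onward, that are marked with $y_u$. Let $\sigma(u)$ be the least $k$ such that $u_{k+1}$ does not exist or exceeds $u+\Lambda k$. A tracker on $y_u$ that hits at $u$ also hits at $u_2,\dots,u_{\sigma(u)}$, using only its counter $x$. In particular, $\Phi_u(S)\ge G$ if $\sigma(u)\ge G$.

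Every other $u\in U$ has a *class*, namely the scale $m$ with $m\le\sigma(u)<2m$. Classes have two properties.

- If a tracker on $y_u$ hits a frame $u$ of class $m$, it collects at least $m$ hits in $[u,u+\Lambda(m-1)]$.
- Any $\Lambda m$ consecutive frames contain fewer than $2m$ frames of class $m$ with a given mark. To see this, apply the definition of $\sigma$ to the first of them.

Fix $m$, and let $n_m$ be the number of frames of class $m$. Call such a frame *listed* if its mark is on the scale-$m$ list of its block. By the second property, at least $n_m-M_m$ of them are listed.

Let all hypothetical trackers of scale $m$ use the same independent scan coins $\xi_i\sim\mathrm{Ber}(1/(4m))$. This does not change their individual expectations. A listed frame $u$ of class $m$ is an *anchor* if $\xi_u=1$ and no frame of class $m$ in $(u-\Lambda m,u)$ with the same mark has coin $1$. By the second property and a union bound, this has probability at least $1/(8m)$. Anchors with the same mark are at least $\Lambda m$ frames apart.

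Let $w_1<w_2<\cdots$ be the anchors belonging to one run. Let $g_i$ be the number of scan frames for its object in $(w_{i-1},w_i]$, for $i\ge2$. Let $Z$ be the sum of all the $g_i$ over all runs. These scan frames lie in blocks counted by $Q_m$, so $\mathbb E_\xi Z\le Q_m\Lambda/4$.

Call $w_i$ *poor* if $g_{i+1}+\dots+g_{i+k}>\Lambda'mk$ for some $k\ge1$. In each run, take the first poor index $i$ with such a $k$, cover the indices $i,\dots,i+k-1$, and continue from $i+k$. The sums used are disjoint, so there are at most $Z/(\Lambda'm)$ poor anchors in total.

A tracker born at an anchor $w_i$ that is not poor hits every later anchor of the run. Indeed, suppose it has hit $w_i,\dots,w_{i+k-1}$. By the first property and the spacing of anchors, it has collected at least $mk$ hits before $w_{i+k}$. It has therefore received at least $\Lambda'mk$ units of $x'$. It has spent fewer than this, because $w_{i+k}$ is itself a scan frame. It thus requests $w_{i+k}$, and hits because $w_{i+k}\in U$.

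Discard the poor anchors and the last $G/m$ anchors of each run. A birth at any remaining anchor yields at least $G$ hits. Let $p_u$ be the probability that a tracker of scale $m$ born at $u$ collects at least $G$ hits. This event is independent of $\xi_u$, so
$$\frac1{4m}\sum_{u\text{ of class }m}p_u\ \ge\ \mathbb E_\xi[\text{number of remaining anchors}]\ \ge\ \frac{n_m-M_m}{8m}-\frac{Q_m\Lambda}{4\Lambda'm}-\frac{GW}m.$$
A newborn tracker has scale $m$ with probability at least $1/K$, so $\Phi_u(S)\ge Gp_u/K$. Multiplying by $4m$, summing over the scales, and adding the frames with $\sigma(u)\ge G$ proves (12).

**Step 6: Combining the bounds.** Take $S=B$ in (12). Then $\mathbb E|U|\ge N-2\delta T-\mathbb E|B|\ge0.9N-\mathbb E|B|$. Also, (5) gives $4KG\,\mathbb EW\le0.05N$. Together with (8), (9) and (11), this yields
$$\mathbb ER\ge\frac G{nK}\Big(\frac N4-\frac{\mathbb E|B|}2\Big).$$
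If $\mathbb E|B|\le N/4$, then $\mathbb ER\ge GN/(8nK)$. Otherwise, (10) gives $\mathbb ER\ge N/(4(\Lambda+\Lambda'))$. Since $G=\Omega(n/(\lambda^2K^4))$ and $\Lambda+\Lambda'=O(\lambda^2K^5)$, both bounds are $\Omega(T/(\lambda^2K^5))$. Every hit earns at least $1/e$, and the theorem follows. □

## 6 THE TRADE-OFF

In this section, we combine the two theorems to determine the value of the learning problem.

**Theorem 6.1.** *Fix an integer $a\ge1$. Let $n$ be sufficiently large, $s\le n^a$, $n^{2a+4}\le T\le2^s$ and $0\le\delta\le1/2$. Then*
$$c\Big(\frac1n+\frac1{(1+\delta n)^2\log^5n}\Big)\le\mathrm{Val}(n,s,T,\delta)\le C'\Big(\frac1n+\frac{\log^2(2+\delta n)}{(1+\delta n)^2}\Big),$$
*where $c>0$ is absolute and $C'$ depends only on $a$. The upper bound holds already for families of stationary single-update processes.*

*Proof.* The hypotheses imply $s\ge2\log n$ and $T\ge n(n+s)$. The lower bound is Theorem 5.1.

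Let $C$ be the constant of Theorem 4.1. If $\delta n<2C$, the upper bound is trivial for large $C'$. Otherwise, take the largest integer $d\le\sqrt n/3$ with $Cd\log d\le\delta n$. Then $d\ge2$ and $d=\Omega(\min\{\sqrt n,\ \delta n/\log(2+\delta n)\})$. By Theorem 4.1(b), the processes $P_\theta$ are $\delta$-crawlable. By Theorem 4.1(a), the value is at most $C/d^2$. □

For single-update processes, which include the construction of [2], the transition at $\delta=1/n$ involves no logarithmic factor.

**Theorem 6.2.** *Let $s$ and $T$ be as in Theorem 6.1, and restrict the definition of $\mathrm{Val}$ to single-update processes. As $n\to\infty$, the value tends to $1$ if $\delta n\to0$, and to $0$ if $\delta n\to\infty$.*

*Proof.* The second assertion follows from Theorem 6.1. For the first, fix a prior and define $Y$ as in Section 5. The sequence $X=(X_1,\dots,X_T)$ is determined by $Y$ and the objects updated at imperfect steps. Since $s\le T/n$ and $\delta n\to0$,
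$$H(X)\le s+T\big(h_2(2\delta)+2\delta+2\delta\log n\big)\le\gamma^2T\,\frac{\log n}n$$
for some $\gamma=o(1)$ in $(0,1/2]$.

Let $g_t$ be a most likely value of $X_t$ given the crawler's coins and observations through time $t-2$. Let $p_t\ge1/n$ be its conditional probability. At time $t$, the crawler queries $g_{t+1}$ with probability $\gamma$, and $g_t$ otherwise.

With probability $\gamma(1-\gamma)\ge\gamma/2$, the coins direct both steps $t-1$ and $t$ to $g_t$. In that case $o_t=\mathbb 1\{X_t=g_t\}$. Given the coins, the observations are a function of $X$, so
$$\frac\gamma2\sum_{t=2}^T\mathbb E\,h_2(p_t)\le\sum_{t=2}^TH(o_{t-1},o_t\mid o_1,\dots,o_{t-2},\text{coins})\le2H(X).$$
By concavity, $h_2(p)\ge(1-p)(\log n)/n$ on $[1/n,1]$. Hence $\sum_{t\ge2}\mathbb E(1-p_t)\le4\gamma T$, and the expected number of steps with $v_t\ne X_t$ is at most $5\gamma T+1$.

A step with $v_t=X_t$ earns $1$ unless the preceding update of the same object occurred at one of these missed steps. Each missed step thus costs at most $2$, and $\mathbb E[\mathsf{AR}_T]\ge1-10\gamma-2/T$. The minimax theorem gives one crawler with this guarantee on every member of the family. □

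## 7 CONCLUSION

The impossibility result of [2] does not depend on the process having a long description. A stationary process specified by $s$ bits can hold a crawler to the order of blind guessing for $2^s$ steps, although those bits are worth almost the full reward. The extent of this failure is governed by the loss $\delta$ of an informed crawler: the reward that can be guaranteed is $1/n+1/(1+\delta n)^2$, up to logarithmic factors. It remains open to determine those factors, and to find natural graphical models in which the lists of Section 5 can be computed efficiently.

## REFERENCES

[1] Yossi Azar, Eric Horvitz, Eyal Lubetzky, Yuval Peres, and Dafna Shahaf. 2018. Tractable near-optimal policies for crawling. *Proceedings of the National Academy of Sciences* 115, 32, 8099–8103.

[2] Mohammadhossein Bateni, Lin Chen, Hossein Esfandiari, and Sasan Tavakkol. 2023. Graph-Structured Crawling: Model and Approach. In *Machine Learning on Graphs Workshop at WSDM'23*.

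[3] Mihir Bellare and Phillip Rogaway. 2006. The security of triple encryption and a framework for code-based game-playing proofs. In *EUROCRYPT*.

[4] Fan Chen, Huan Wang, Caiming Xiong, Song Mei, and Yu Bai. 2023. Lower bounds for learning in revealing POMDPs. arXiv:2302.01333.

[5] Junghoo Cho and Hector Garcia-Molina. 2003. Effective page refresh policies for web crawlers. *ACM Transactions on Database Systems* 28, 4, 390–426.

[6] Claude Crépeau and Joe Kilian. 1988. Achieving oblivious transfer using weakened security assumptions. In *FOCS*.

[7] Yuval Filmus, Steve Hanneke, Idan Mehalel, and Shay Moran. 2024. Bandit-feedback online multiclass classification: Variants and tradeoffs. arXiv:2402.07453.

[8] Anatole Joffe. 1974. On a set of almost deterministic $k$-independent random variables. *Annals of Probability* 2, 1, 161–162.

[9] Andrey Kolobov, Sébastien Bubeck, and Julian Zimmert. 2020. Online learning for active cache synchronization. In *ICML*, 5371–5380.

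[10] Akshay Krishnamurthy, Alekh Agarwal, and John Langford. 2016. PAC reinforcement learning with rich observations. In *NIPS*.

[11] Ueli Maurer. 1992. Conditionally-perfect secrecy and a provably-secure randomized cipher. *Journal of Cryptology* 5, 1, 53–66.

[12] Daniel Russo and Benjamin Van Roy. 2016. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research* 17.

[13] Ming Shi, Yingbin Liang, and Ness B. Shroff. 2023. Near-optimal partially observable reinforcement learning with partial online state information. arXiv:2306.08762.

[14] Utkarsh Upadhyay, Róbert Busa-Fekete, Wojciech Kotłowski, Dávid Pál, and Balázs Szörényi. 2019. Learning to crawl. arXiv:1905.12781.
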